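\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Cycles and chaos at all small mutation rates in Hawk-Dove Games with reordered strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The replicator equation with diffusive mutations is studied for the Hawk-Dove Game on the interval of mixed strategies, after this interval has been cut into finitely many pieces and reassembled in another order. For every order and every positive mutation rate there is exactly one stationary distribution. If the equilibrium fraction of hawks is $1/2$, it attracts all solutions. For every other Hawk-Dove Game, and any smooth flow on a torus, there is an order for which the equation has, at all sufficiently small mutation rates, a locally attracting torus on which the motion approximates that flow, apart from one extra angle. In particular, stable cycles and chaos occur. This disproves the conjecture of Ruijgrok and Ruijgrok that solutions on a one-dimensional strategy space always converge.
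\end{abstract}

\section{Introduction}

When a game has a continuum of strategies and mutations are small steps, the replicator dynamics becomes a reaction-diffusion equation with a nonlocal reaction term. This equation was derived by Ruijgrok \& Ruijgrok \cite{RR} and studied further in \cite{RR2}. On numerical evidence they conjectured that its solutions converge whenever the strategy space is one-dimensional \cite[section 2]{RR}. One of their examples is the Hawk-Dove Game with mixed strategies, for which they observed two time-scales. Selection first brings the fraction of hawks to its equilibrium value. Mutation at rate $\sigma$ then moves the population, in a time of order $1/\sigma$, through the distributions having this fraction, until it comes to rest. In this paper we show that the slow motion need not come to rest. It can be almost anything, even if nothing is changed except the order in which the strategies lie on the interval.

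Complicated behaviour is known in several related models. Akin \cite{AK} and Hofbauer \cite{HO} obtained cycles in the selection-mutation equation with finitely many alleles. Smale \cite{SM} realised arbitrary dynamics in competition models, and Andrade, Frongillo \& Piliouras \cite{AFP} approximated arbitrary flows by the replicator dynamics of large matrix games. The closest result for partial differential equations is that of Fiedler \& Pol\'a\v cik \cite{FP}, who showed that a nonlocal term can produce complicated dynamics in a scalar equation on an interval. In all these constructions the payoffs or nonlinearities are designed for the purpose. Here they are given. They come from a $2\times2$ game with an evolutionarily stable strategy, so that selection alone leads to rest, as does mutation alone. Moreover, a single example serves for all small $\sigma$, and its oscillations do not shrink as $\sigma\to0$.

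In section 2 we state the result, prove its positive part and describe the kind of attractor that we look for. In section 3 such an attractor is built for a finite chain of compartments. In section 4 we find an order of the strategies for which the full equation follows this chain, uniformly in $\sigma$. Section 5 discusses the scope of the result.

\section{The Hawk-Dove Game in a different order}

The equation of \cite{RR} for a probability density $P(x,t)$ on $[0,1]$ is
\[
P_t=(\Pi(x,P)-\overline\Pi(P))P+\sigma P_{xx},\qquad P_x(0,t)=P_x(1,t)=0,
\]
where $\Pi(x,P)=\int M(x,x')P(x')\,dx'$ and $\overline\Pi=\int\Pi P$. Let $A<0$ be the advantage of hawk over dove when the opponent plays hawk, and $B>0$ the advantage when the opponent plays dove. The equilibrium fraction of hawks is $\beta=B/(B-A)$. Suppose that type $x$ plays hawk with probability $f(x)$, and let $M$ be the expected payoff. With $\overline f=\int fP$ the equation becomes
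\begin{equation}\label{HD}
P_t=(B-A)(\beta-\overline f)(f(x)-\overline f)P+\sigma P_{xx}.
\end{equation}
In \cite{RR}, $f(x)=x$. We call $f$ a \emph{reordering} if it cuts $[0,1]$ into finitely many intervals and translates these so that they again tile $[0,1]$. Every mixed strategy is then still present once, with its original weight. For $\sigma=0$ a reordering is only a change of names.

We work in the affine space $\{P\in H^1:\int P=1\}$. The reaction term is a polynomial map from $H^1$ to $L^2$. Hence solutions, real or complex, exist as long as their $H^1$ norm stays bounded, are regular enough at positive times for the energy estimates below, and depend holomorphically on the initial data \cite[chapter 3]{HE}. Nonnegative solutions exist for all $t>0$ and are positive.

Let $X$ be a smooth vector field on $\T^{n-1}$, $n\ge2$, with time-one map $\Phi$. Define $\Psi(\alpha,\psi)=(\alpha,\Phi(\psi))$ on $\T^n=\T\times\T^{n-1}$. We say that $f$ \emph{reproduces $X$ within $\varkappa$} if there are $T,\sigma_0,C>0$ such that, for every $0<\sigma\le\sigma_0$, Eq.(\ref{HD}) has an invariant $C^1$ torus of probability densities with the following properties.
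\begin{itemize}
\item It attracts a neighbourhood of itself exponentially, and $|\overline f-\beta|\le C\sqrt\sigma$ on it.
\item It has coordinates in $\T^n$ in which the time-$T/\sigma$ map is within $\varkappa$ of $\Psi$ in the $C^1$ norm.
\item These coordinates are $C$-Lipschitz functions of $P\in L^1$, so the torus does not shrink with $\sigma$.
\end{itemize}

\noindent\textbf{Theorem.} {\itshape Let $A<0<B$.
\begin{description}
\item[(a)] For every measurable $f:[0,1]\to[0,1]$ and $\sigma>0$, Eq.(\ref{HD}) has exactly one stationary distribution.
\item[(b)] If $\beta=1/2$, $\sigma>0$ and $f$ is a reordering, every nonnegative solution satisfies $\|P(t)-1\|_{L^1}^2\le2/(\sigma t)$.
\item[(c)] If $\beta\ne1/2$, then for every $X$ and $\varkappa>0$ some reordering reproduces $X$ within $\varkappa$.
\item[(d)] For every $\beta$, $X$ and $\varkappa>0$, some $C^\infty$ function $f:[0,1]\to(0,1)$ reproduces $X$ within $\varkappa$.
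\end{description}}

Part (d) shows that the phenomenon does not depend on the jumps of a reordering. The extra angle $\alpha$ cannot be omitted. Otherwise two hyperbolic zeroes of $X$ would give two isolated fixed points of the time-$T/\sigma$ map. These would be stationary, contradicting (a).

\subsection{Stationary solutions and the case $\beta=1/2$}

Let $\lambda(\vartheta)$ be the principal Neumann eigenvalue of $\partial_x^2+\vartheta f$, and $P_\vartheta>0$ the eigenfunction of integral one. Integration gives $\lambda(\vartheta)=\vartheta\int fP_\vartheta$. By the Rayleigh formula $\lambda$ is convex, and $\lambda(0)=0$. The continuous function $\int fP_\vartheta$ is therefore nondecreasing in $\vartheta$. The stationary distributions are the $P_\vartheta$ with
\[
\sigma\vartheta=(B-A)\Big(\beta-\int fP_\vartheta\Big).
\]
This equation has exactly one root, which proves (a).

For a reordering $\int f=1/2$, so $\mathcal H=-\int\log P\ge0$ satisfies
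\[
\dot{\mathcal H}=-(B-A)(\beta-\overline f)(\tfrac12-\overline f)-\sigma\int(P_x/P)^2 .
\]
Since $\log P$ vanishes somewhere, $\mathcal H^2\le\int(P_x/P)^2$. For $\beta=1/2$ we obtain $\dot{\mathcal H}\le-\sigma\mathcal H^2$ and so $\mathcal H\le1/(\sigma t)$. Pinsker's inequality $\|P-1\|_{L^1}^2\le2\mathcal H$ now gives (b).

\subsection{Attracting tori}

Fix $X$ and $\varkappa$, and let $\varkappa_0$ be small depending only on these. Let $S$ be a $C^1$ map defined on an open subset of an affine Banach space. We call $S$ a \emph{model} if there are smooth coordinates $(\xi,y)$ on a neighbourhood of $\T^n\times\mathbb B$, with $\mathbb B$ the closed unit ball of a Banach space, in which $S=(S_1,S_2)$ has $C^1$ distance less than $\varkappa_0$ from $(\Psi(\xi),0)$ on $\T^n\times\mathbb B$. This last set is the \emph{core}.

A model has an attracting torus, by the usual graph transform. If $u:\T^n\to\mathbb B$ is 1-Lipschitz, then $S_1(\cdot,u(\cdot))$ is Lipschitz-close to $\Psi$ and so has a Lipschitz inverse. Thus $S$ maps the graph of $u$ onto the graph of a function $\mathcal Gu$ with Lipschitz constant $O(\varkappa_0)$, and on the core
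\[
|S_2(\xi,y)-\mathcal Gu(S_1(\xi,y))|\le O(\varkappa_0)\,|y-u(\xi)|.
\]
Hence $\mathcal G$ is a contraction, and its fixed graph $\mathcal T$ attracts the core exponentially. Derivatives are transformed by
\[
Du\mapsto(\partial_\xi S_2+\partial_yS_2Du)(\partial_\xi S_1+\partial_yS_1Du)^{-1},
\]
which is a contraction of the unit ball. By the fibre contraction theorem \cite{HP}, $\mathcal T$ is $C^1$. In the coordinate $\xi$, the restriction of $S$ to $\mathcal T$ is within $O(\varkappa_0)<\varkappa$ of $\Psi$.

If $S$ is a time map of a semiflow $S^t$, then $\mathcal T$ is invariant under the semiflow. Indeed, for small $t$ the set $S^t\mathcal T$ lies in the core and is mapped onto itself by $S$, so it lies in $\mathcal T$.

We will use the following consequence of the definition several times.
\begin{description}
\item[(P)] Let $S$ be a model in a finite-dimensional space, with core $\mathcal K$. A map on the product of this space with a Banach space is again a model, if on $\mathcal K\times\mathbb B'$ it is sufficiently $C^1$-close to $(S(\cdot),0)$. Here $\mathbb B'$ is the unit ball of the second factor, on which the required closeness does not depend.
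\end{description}
To see this, give the product of the two normal spaces the maximum norm. For holomorphic maps it suffices to have uniform closeness on the product of a fixed complex neighbourhood of $\mathcal K$ with the complex unit ball. Cauchy's estimates then give $C^1$ closeness on the ball of radius $1/2$, and we rescale the norm.

\subsection{Cycles and chaos}

Before proving (c) and (d) we draw two consequences. First take $X(\psi)=-\sin((r+1)\psi)$ on $\T$. Then $\Psi$ has $r+1$ normally attracting circles, which persist for small $\varkappa$ \cite{HPS}. By the argument just given they are invariant under the semiflow, and by (a) at most one contains a stationary point. Thus Eq.(\ref{HD}) has at least $r$ asymptotically stable periodic orbits for all $\sigma\le\sigma_0$. Their $L^1$ diameters are bounded below, because $\alpha$ takes all values on each. In particular an open set of initial distributions does not converge, and the conjecture of \cite{RR} is false.

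Next take a diffeomorphism of $\T^2$, isotopic to the identity, with a Plykin attractor \cite{KH}, and let $X$ be the suspension of a product of $r$ copies. Then $\Psi$ has a trapping region on which some iterate strictly preserves and uniformly expands a field of cones around $r$-dimensional subspaces. This property is $C^1$-open. Hence for all $\sigma\le\sigma_0$ Eq.(\ref{HD}) has an attracting set on which every orbit has $r$ exponentially expanding directions.

\section{A chain of compartments}

Consider the system for $z=(z_0,\dots,z_N)$, with time $s$,
\begin{equation}\label{chain}
\dot z=Lz+\nu\,bz,\qquad \nu=-\frac{c\cdot Lz}{c\cdot bz},
\end{equation}
where $(bz)_j=b_jz_j$ and
\[
(Lz)_j=\gamma_j(z_{j-1}-z_j)+\gamma_j'(z_{j+1}-z_j),\qquad\gamma_0=\gamma_N'=0.
\]
It conserves $c\cdot z$ and preserves positivity. In this section we prove the following.

\medskip\noindent\textbf{Proposition.} {\itshape There are $N$, $T_0>0$ and positive $b_j$, $c_j$, $\gamma_j$ $(j>0)$, $\gamma'_j$ $(j<N)$, with $\sum c_j=1$, such that the time-$T_0$ map of Eq.(\ref{chain}) on $\Sigma=\{c\cdot z=1\}$ is a model whose core consists of positive vectors.}
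\medskip

The first part of the chain will oscillate with frequencies $1,\dots,n$. The second part computes a nonlinear function of the amplitudes and feeds it back weakly. We begin with the second part, which uses the familiar representation of a delay by a chain \cite{MD}.

\subsection{The response to a periodic signal}

For $Z\in\mathbb C^n$ put $(R_sZ)_l=e^{ils}Z_l$ and $u(s)=2\re\sum_lZ_le^{ils}$. Given $\gamma>0$ and $a_1,\dots,a_{N_2}>0$, consider
\begin{equation}\label{line}
\dot v_j=\gamma(v_{j-1}-v_j)+a_juv_j,\qquad v_0=1.
\end{equation}
Since $u$ has mean zero, there is a unique $2\pi$-periodic solution,
\begin{equation}\label{rec}
v_j(s)=\int_{-\infty}^s\gamma e^{-\gamma(s-s')}\exp\Big(a_j\int_{s'}^su\Big)v_{j-1}(s')\,ds'.
\end{equation}
It has the form $v_j(s)=V_j(R_sZ)$, where $V_j$ is positive and is entire in the real and imaginary parts of $Z$. For a real function $U$ on $\mathbb C^n$ define the vector field
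\[
\widehat U_l(Z)=\frac1{2\pi}\int_0^{2\pi}U(R_sZ)e^{-ils}\,ds,\qquad l=1,\dots,n.
\]
We claim that \emph{every smooth vector field $F$ with $F\circ R_s=R_sF$ can be approximated in $C^1$, on any ball, by fields $\widehat{p\cdot V}$ with all $p_j\ge0$.}

First, $F=\widehat U$ for $U=2\re\sum F_l$. Real combinations of the functions $E_\lambda(Z)=\exp(2\re\sum\lambda_lZ_l)$, $\lambda\in\mathbb C^n$, are $C^1$-dense on balls, since difference quotients in $\lambda$ give all polynomials. Negative coefficients can be removed, because
\[
\sum_{j=0}^n\widehat{E_\lambda\circ R_{2\pi j/(n+1)}}=0
\]
and $E_\lambda\circ R_s=E_{R_s\lambda}$. It therefore suffices to approximate finitely many given functions $E_{\lambda^1},\dots,E_{\lambda^J}$ by components of a single $V$.

Choose $a(s)>0$, equal to a trigonometric polynomial on each period, with
\[
\int_0^{2\pi r}a(s)e^{ils}\,ds=\lambda^r_l\qquad(r\le J,\ 1\le l\le n).
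\]
Positivity is no restriction, since constants can be added. Let $2\pi\gamma$ be a large integer, $N_2=2\pi\gamma J$ and $a_j=a(j/\gamma)$. For $j=2\pi\gamma r$, iteration of Eq.(\ref{rec}) gives
\[
V_j(Z)=\mathbb E\exp\sum_{h=1}^ja_h\int_{s_{h-1}}^{s_h}u,
\]
where $s_j=2\pi r$ and the increments $s_h-s_{h-1}$ are independent exponential variables of mean $1/\gamma$. Now $a$ has bounded variation and $u$ has a bounded primitive. Summation by parts shows that the exponent is bounded, and that it differs from $\int_0^{2\pi r}au$ by $O(\gamma^{-1}+\max_h|s_h-h/\gamma|)$. By Doob's inequality this has expectation $O(\gamma^{-1/2})$. Hence $V_j\to E_{\lambda^r}$ as $\gamma\to\infty$. The convergence is uniform on bounded sets even when the real and imaginary parts of $Z$ are taken complex, so it holds in $C^1$. The claim follows.

\subsection{The oscillator}

A real polynomial that is positive on $[0,\infty)$ has only positive coefficients after multiplication by a high power of $1+\zeta$ (P\'olya's theorem \cite{HLP}). So for some $N_1>2n$
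\[
(\zeta+1)^{N_1-2n}\prod_{l=1}^n((\zeta-1)^2+l^2)=\sum_{j=0}^{N_1}c_j\zeta^{N_1-j},\qquad c_j>0,\quad c_0=1.
\]
Let $N=N_1+N_2$ and let $\eta>0$ be small. For the moment we allow zero coefficients in Eq.(\ref{chain}), and take all $\gamma'_j=0$. Put $b_0=1$, and $b_j=0$, $\gamma_j=1$ for $1\le j\le N_1$. For the second part put
\[
\gamma_{N_1+j}=\gamma,\qquad b_{N_1+j}=a_j/\eta^2,\qquad c_{N_1+j}=\eta^3p_j.
\]
Write $z_j=1+\eta^2x_j$ for $j\le N_1$, $z_{N_1+j}=v_j$ and $\nu=\eta^2u$. On the hyperplane $c\cdot z=\sum_{j\le N_1}c_j$ the system becomes
\[
\dot x_0=(1+\eta^2x_0)u,\qquad\dot x_j=x_{j-1}-x_j,\qquad\sum_{j=0}^{N_1}c_jx_j=-\eta\,p\cdot v,
\]
together with Eq.(\ref{line}), in which now $v_0=1+\eta^2x_{N_1}$. The constraint determines $x_0$, and its derivative determines $u$. What remains is a system for $x=(x_1,\dots,x_{N_1})$ and $v$, holomorphic in $(x,v,\eta)$ on bounded sets for small $\eta$, with
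\[
\dot x=\mathsf Mx-\eta(p\cdot v)\,\mathbf e_1 .
\]
Here $\mathsf M+I$ is the companion matrix of the above polynomial. Thus $\mathsf M$ has the simple eigenvalues $\pm il$, $l=1,\dots,n$, and its only other eigenvalue is $-2$.

For $\eta=0$, $u$ is a linear function of $x$. On an eigenvector for $il$ it equals $ilx_0\ne0$, and we normalise the eigenvector $\mathbf g_l$ by $u=1$. Write $x=2\re\sum Z_l\mathbf g_l+x^s$, with $x^s$ in the generalised eigenspace of $-2$. Then
\begin{equation}\label{amp}
\dot Z_l=ilZ_l+\eta\,d_l\,p\cdot v .
\end{equation}
The $d_l$ depend only on $\mathsf M$. They are nonzero because $\mathbf e_1$ is a cyclic vector.

\subsection{Averaging}

Write $Z_l=r_le^{i\alpha_l}$, $\alpha=\alpha_1$ and $\psi=(\alpha_l-l\alpha_1)_{l=2}^n$. Let $F^0$ be a smooth field commuting with $R_s$ which, near $\{\max|r_l-1|\le1/2\}$, is given by
\[
\dot\alpha=0,\qquad\dot\psi=X(\psi),\qquad\dot r_l=-K_1(r_l-1).
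\]
For large $K_1$ its time-one map is a model, with $\xi=(\alpha,\psi)$. Apply section 3.1 to the field $(F^0_l/d_l)_l$. This fixes $\gamma$, $a_j$ and $p_j$ so that the time-one map of $F=(d_l(\widehat{p\cdot V})_l)_l$ is a model too.

Put $y=(x^s,v-V(Z))$ and complexify all real coordinates. Let $Z$ range over a large compact ball. For $\eta=0$ the time-$2\pi$ map preserves $Z$ and the set $y=0$. Its derivative in $y$ on that set is block triangular, with eigenvalues $e^{-4\pi}$ and $e^{-2\pi\gamma}$. By compactness some power $q$ of this derivative has norm at most $1/4$ for all $Z$. Using Eq.(\ref{amp}), we see that for $|y|\le r_0$, with $r_0$ small, the time-$2\pi q$ map satisfies
\[
Z^+=Z+2\pi q\eta F(Z)+O(\eta|y|+\eta^2),\qquad|y^+|\le\tfrac12|y|+O(\eta).
\]
Let $1/(2\pi q\eta)$ be an integer and iterate that many times. After $j$ steps $|y|\le2^{-j}r_0+O(\eta)$, so $Z$ follows Euler's scheme for $F$ with errors of total size $O(\eta)$. On a complex neighbourhood of the core, the map at time $T_0=1/\eta$ therefore tends uniformly to the time-one map of $F$, with $y$-component zero. By (P) it is a model for small $\eta$. Its core is positive when $r_0$ and $\eta$ are small.

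Finally, fix $\eta$ and replace the zero coefficients, other than $\gamma_0$ and $\gamma'_N$, by small positive ones. The right-hand side of Eq.(\ref{chain}) is homogeneous of degree one in $z$ and zero in $c$. So we can normalise $\sum c_j=1$ and pass to $\Sigma$ by radial projection. Being a model is an open condition, and the proposition is proved.

\section{From the chain to the strategy interval}

Fix the chain of the proposition, with core $\mathcal K$. We stretch the strategy interval to $[0,\ell]$, $\ell\ge3$, and put
\[
g(x)=K(f(x/\ell)-\beta),\qquad\tau=\sigma\ell^2t,\qquad\mu=\sigma\ell^2K^2/(B-A),
\]
where $K>0$ is a constant. With $\langle g\rangle=\int gP$, and a prime for $\partial_x$, Eq.(\ref{HD}) becomes
\begin{equation}\label{scaled}
P_\tau=P''+\theta gP+\mu\theta^2P,\qquad\theta=-\langle g\rangle/\mu .
\end{equation}
Each compartment will be a subinterval, separated from its neighbours by gaps of low density. Reductions of this kind are known for equations with variable diffusion \cite{FU}. The coefficients $b_j$ will be produced by a rapid oscillation of $g$, as in Kapitza's effective potential.

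The parameters are chosen in this order: $\eps$ small, $k$ large, $\delta$ small, then $\ell$ and $g$. After that $\mu\in(0,\delta^2]$ is \emph{arbitrary}. The symbols $C$, $O(\cdot)$ and $o(1)$, the last for $\eps\to0$, are uniform in all these parameters. A constant $C'$ may depend on $\eps$ and $k$, but not on the later choices. We take $\delta$ so small that $C'\delta^{1/4}\le\eps$ for each $C'$ that occurs.

\subsection{The reference density}

Choose $\pi_j>0$ with $\pi_j\gamma_j=\pi_{j-1}\gamma'_{j-1}=:\kappa_j$ and $\sum c_j^2/\pi_j=1/4$. Divide $[0,1/2]$ into consecutive intervals $I_0,J_1,I_1,\dots,J_N,I_N$, with $|I_j|=c_j^2/\pi_j$ and $|J_j|=1/(4N)$. Fix the following smooth functions.
\begin{itemize}
\item $\Omega_0>0$ equals $\pi_j/c_j$ on $I_j$ and is constant for $x\ge1/2$.
\item $\omega_j$ is positive inside $J_j$ and zero elsewhere. It rises monotonically to 1, keeps this value on the middle third, and then falls monotonically.
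\item $\omega$ is nondecreasing, zero exactly on $[0,1/2]$, equal to $x$ on $[3/4,\ell-1]$ and constant near $\ell$. The shapes of its two transitions do not depend on $\ell$.
\item $\rho\ge0$ equals $\sqrt{2b_j}$ on $I_j$ and zero for $x\ge1$. It varies only on the middle thirds of the gaps and on $[3/4,1]$.
\end{itemize}
With $\Lambda=\log(1/\eps)$ define
\[
\Omega=\Omega_0\exp\Big(-\Lambda\omega-\sum\Lambda_j\omega_j\Big),\qquad\chi=\frac{\rho\cos kx}{\eps k},\qquad\phi=\Omega e^\chi,\qquad g_*=-\frac{\phi''}{\phi},
\]
where $\Lambda_j$ is determined by $\int_{J_j}\Omega^{-2}=1/(\eps\kappa_j)$. Then $\Lambda_j=\Lambda/2+O(1)$, so $|\Omega'/\Omega|\le C\Lambda$ and $\Omega$ is of order $\sqrt\eps$ on the middle thirds. Both $\phi'$ and $g_*'$ vanish at $0$ and $\ell$.

Put $p=\phi'/\phi=\Omega'/\Omega+\chi'$, so that $g_*=-p'-p^2$, and
\[
G=g_*+k^{-2}(g_*''+g_*^2),\qquad Q=p-k^{-2}(g_*'-g_*p).
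\]
Differentiation gives $G\phi=-(Q\phi)'$. We have $\eps(\chi'+k^{-2}\chi''')=O(1/k)$ and $\eps(\chi''+k^{-2}\chi'''')=O(1)$, since the leading terms cancel. Hence $k\ge\eps^{-2}$ can be fixed, independently of $\ell$, so that
\begin{equation}\label{point}
\begin{gathered}
\phi/\Omega=1+O(\eps),\qquad Q=\Omega'/\Omega+O(\eps),\qquad|G|\le C\eps^{-2},\\
\eps p=-\rho\sin kx+O(\eps\Lambda),\qquad\eps g_*/k=\rho\cos kx+O(\eps).
\end{gathered}
\end{equation}

\subsection{Slow and fast components}

Let $m(x)=\exp(\lambda\max(x-1,0))$, where the constant $\lambda\in(0,1]$ is fixed below. For complex functions put
\[
(w,v)=\int m\phi^2wv,\qquad\|w\|^2=(w,\bar w),\qquad\mathcal E(w,v)=\int\phi^2w'(mv)'.
\]
Let $e_j$ be the continuous function that equals $1$ on $I_j$ and $0$ on the other $I_i$, is constant for $x\ge1/2$, and has $\phi^2e_j'$ constant on each gap. Then $\sum e_j=1$, $\|e_j'\|\le C\sqrt\eps$, and
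\begin{equation}\label{flux}
\phi^2e_j'=-\phi^2e_{j-1}'=\eps\kappa_j(1+O(\eps))\quad\text{on }J_j.
\end{equation}
Outside the $I_j$, $\phi$ tends to zero and is bounded by $Ce^{-2x}$. Therefore
\begin{equation}\label{gram}
\begin{gathered}
((e_i,e_j))_{ij}=\operatorname{diag}(\pi)+o(1),\qquad\int\phi e_j=c_j+o(1),\\
\eps^{-1}\mathcal E\Big(\sum z_je_j,e_i\Big)=-\pi_i(Lz)_i+o(1)|z| .
\end{gathered}
\end{equation}
We decompose
\[
P=\phi w,\qquad w=\sum z_je_j+y,\qquad(y,e_j)=0\text{ for all }j,\qquad Y=\|y'\|.
\]

We first bound $y$ by $Y$. Cut $[0,\ell]$ at the midpoints of the gaps into intervals $\tilde I_j\supset I_j$, and take any $x_j\in I_j$. If $x\in\tilde I_j$ and $x'$ lies between $x_j$ and $x$, the shapes of $\omega$ and the $\omega_i$ give
\[
(\sqrt m\phi)(x)\le Ce^{-|x-x'|}(\sqrt m\phi)(x').
\]
By Young's convolution inequality, $\|(y-y(x_j))1_{\tilde I_j}\|\le CY$. With Eq.(\ref{flux}) the same bound gives $|e_j-1_{\tilde I_j}|\le\min(1,C\eps\phi^{-2})$ on the gaps, so $\|e_j-1_{\tilde I_j}\|\le C\sqrt\eps$. Thus
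\[
\Big\|y-\sum y(x_j)e_j\Big\|\le CY+C\sqrt\eps\max|y(x_j)|.
\]
The two terms on the left are orthogonal, and we conclude that
\begin{equation}\label{poinc}
\|y\|+\max_{I_0\cup\dots\cup I_N}|y|\le CY .
\end{equation}
This constant does not depend on $\lambda$. Since $0\le m'\le\lambda m$, we can now fix $\lambda$ so that the first of the following estimates holds:
\begin{equation}\label{form}
\re\mathcal E(y,\bar y)\ge\tfrac34Y^2,\qquad|\mathcal E(e_j,y)|+|\mathcal E(y,e_j)|\le C\eps Y.
\end{equation}
The second follows from Eqs.(\ref{flux}), (\ref{poinc}) and $\int_1^\ell m\phi^2\le C\eps^2$. From now on $\int1/m\le C$, and so $\int\phi|v|\le C\|v\|$.

For the rest of this subsection suppose that $|z|\le C$ and $\|y\|\le2\sqrt\eps$. Then
\begin{equation}\label{sel}
\eps^2(g_*w,v)=\sum b_jz_j(e_j,v)+O(\sqrt\eps)\big((1+Y)\|v\|+\|v'\|\big).
\end{equation}
Indeed, integration by parts turns the left-hand side into
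\[
((\eps p)^2w,v)+\eps^2\int p\,\phi^2(mwv)'.
\]
The second term is within the stated error, since $|p|\le C/\eps$. With $h=\rho^2/2$ we have $(\eps p)^2=h-h\cos2kx+O(\eps\Lambda)$. Another integration by parts puts the oscillating term within the error, because $1/(k\eps)\le\eps$. Finally $\|hy\|\le C\sqrt\eps$ and $\|(h-b_j)e_j\|\le C\sqrt\eps$, since the part of $\tilde I_j$ where $h\ne b_j$ has $\int m\phi^2\le C\eps$.

We also have
\begin{equation}\label{Gest}
|\langle G\rangle|\le C\eps+C\min(\Lambda Y,\eps^{-3/2}).
\end{equation}
To see this, use $\int G\phi v=\int Q\phi v'$. By Eq.(\ref{point}), $\int_{J_j}Q/\phi=\int_{J_j}\Omega'/\Omega^2+o(1)=O(1)$, so by Eq.(\ref{flux}) each $e_j$ contributes $O(\eps)$. The contribution of $y$ is bounded both by $C\Lambda Y$ and by $C\eps^{-2}\|y\|$. Lastly, Eq.(\ref{point}) and the concentration of $\phi$ on the $I_j$ give
\begin{equation}\label{mass}
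H:=\langle(\eps g_*/k)^2\rangle=c\cdot bz+o(1),\qquad\int P=c\cdot z+o(1).
\end{equation}

\subsection{The order of the strategies}

Write $g=g_*+\tilde g$. The only properties of $g$ that we need are
\begin{equation}\label{adm}
|g|\le C',\qquad\int\tilde g^2/m\le C'\delta^2,\qquad(\tilde gy,\bar y)\le C'\delta Y^2,
\end{equation}
the last for all $y$ orthogonal to the $e_j$. Since $m\phi\le C$, they imply $\|\tilde ge_j\|\le C'\delta$. For part (d) we simply take $\ell=3$, $g=g_*$ and $K$ so large that $0<f<1$.

For part (c) we may assume $\beta>1/2$, by the symmetry $f(x)\mapsto1-f(1-x)$, $\beta\mapsto1-\beta$. A reordering corresponds to a piecewise linear $g$ of slope $K/\ell$ which, apart from finitely many points, takes each value in $[-K\beta,K(1-\beta)]$ once. Let $K_0$ bound $|g_*|$ for all $\ell$. Fix $K$, depending only on $\eps$ and $k$, with
\[
K\min(1-\beta,\beta-\tfrac12)>K_0+1.
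\]
This is where $\beta\ne1/2$ is used. Given $\delta$, take $D\ge1$ with $e^{-\lambda D}\le\delta^2$.

On $[0,D]$ approximate $g_*$ within $\delta/2$ by a step function with distinct values, and tilt each step to slope $K/\ell$. For large $\ell$ the steps have disjoint ranges and $|g-g_*|\le\delta$ on $[0,D]$. The unused values form finitely many intervals, which must be placed on $[D,\ell]$. Their mean $-g_1$ tends to $K(\frac12-\beta)$ as $\ell\to\infty$, so we can fix $\ell>D+1$ with $g_1\ge K_0$.

Cut these intervals into pieces so short that $\int|g+g_1|\le\delta/2$ on each. The integrals of $g+g_1$ over the pieces sum to zero. Lay the pieces down one by one, always choosing one whose integral has nonpositive product with the running sum. Then $g+g_1=\chi_1'$ on $[D,\ell]$, where $|\chi_1|\le\delta$ and $\chi_1(D)=\chi_1(\ell)=0$.

The first two properties in (\ref{adm}) follow from the choice of $K$ and $D$. On $[D,\ell]$ we have $\tilde g\le\chi_1'$, so
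\[
(\tilde gy,\bar y)\le\delta\|y\|^2+\delta\int_D^\ell|(m\phi^2|y|^2)'|\le C'\delta Y^2,
\]
which is the third.

\subsection{Coordinates}

Let $\Gamma(w)=\int g\phi w$. By Eqs.(\ref{flux}) and (\ref{adm}),
\[
\Gamma(e_j)=\int\phi'e_j'+\int\tilde g\phi e_j=O(\eps).
\]
By Eq.(\ref{point}), $\Gamma(\cos kx)\ge k/(C\eps)$. Subtract from $\cos kx$ its projection on the $e_j$ and normalise. This gives a real function $q$, orthogonal to the $e_j$, with $\Gamma(q)=1$, $\sup|q|=o(1)$ and $\|q'\|\le C'$.

On $\{\int P=1\}$ we use the affine coordinates $(\zeta,y_0,\nu)$ defined by
\[
\zeta=z-(c\cdot z-1)(1,\dots,1)\in\Sigma,\qquad y_0=y-\Gamma(y)q,\qquad\theta=1+\eps^3\nu.
\]
Here $y_0$ ranges over the $H^1$ functions orthogonal to the $e_j$ with $\Gamma(y_0)=0$. The inverse is
\begin{equation}\label{inv}
w=\sum\zeta_je_j+y_0+t_1+t_2q,
\end{equation}
where $t_1,t_2$ are found from $\int\phi w=1$ and $\Gamma(w)=-\mu\theta$. The matrix of these two equations is $I+o(1)$. We give $(y_0,\nu)$ the norm
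\begin{equation}\label{norm}
\max\big(\eps^{-1/2}\|y_0\|,\ \delta^{1/4}\|y_0'\|,\ (\mu/\delta)^{1/2}|\nu|\big).
\end{equation}
For bounded $\zeta$ and $(y_0,\nu)$ in the complex unit ball, $t_1=o(1)$ and $t_2=O(\eps)$. Such initial data therefore satisfy
\begin{equation}\label{init}
z=\zeta+o(1),\qquad\|y\|^2\le2\eps,\qquad\|w'\|\le C'\delta^{-1/4},\qquad\mu|\nu|^2\le\delta .
\end{equation}

Let $\Delta$ be the simplex of nonnegative vectors in $\Sigma$. Choose a small complex neighbourhood $\mathcal U\subset\mathbb C^{N+1}$ of $\Delta$ on which $\re(c\cdot bz)\ge2h_0>0$. By the implicit function theorem we may assume that there is a holomorphic $\vartheta$ near $\overline{\mathcal U}$, zero where $c\cdot z=1$, such that
\[
\mathcal P(z)=e^{\vartheta(z)b}z\quad\text{satisfies}\quad c\cdot\mathcal P(z)=1.
\]
Since $\Delta$ is forward invariant, it has a complex neighbourhood in $\Sigma$ from which solutions of Eq.(\ref{chain}) stay in a compact subset of $\mathcal U$ up to time $T_0$. We take $\zeta$ in this neighbourhood.

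\subsection{Estimates uniform in the mutation rate}

From now on a dot denotes the derivative with respect to $s=\eps\tau$. Consider a solution with initial data (\ref{init}), on an interval $[0,s_1]$, $s_1\le T_0$, on which
\begin{equation}\label{boot}
z\in\mathcal U,\qquad\|y\|^2\le4\eps,\qquad\mu|\nu|^2\le4\delta,\qquad\int_0^{s_1}|\nu|^2\,ds\le1/\eps .
\end{equation}
We will improve each of these bounds and also bound the $H^1$ norm. By continuation they then hold up to $T_0$. Integrals in $s$ below are over $[0,s_1]$.

\emph{A rough estimate.} By (\ref{boot}), $\mu|\theta|^2\le C\delta$, and $F=\theta gP+\mu\theta^2P$ satisfies $\iint m|F|^2\le C'$. Multiplying $P_\tau-P''=F$ by $m\bar P$ gives $\iint m|P'|^2\le C'$. Multiplying by $m\bar P_\tau$ gives
\[
\int m|P_\tau|^2+\frac d{d\tau}\int m|P'|^2\le2\int m(|P'|^2+|F|^2).
\]
We integrate this as it stands, and also after multiplication by $\tau$. It follows that the $H^1$ norm stays bounded, and that
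\begin{equation}\label{rough}
\int\|\dot w\|^2\,ds\le C'\delta^{-1/2},\qquad s\|w'(s)\|^2\le C'.
\end{equation}

\emph{The equation for $\nu$.} We differentiate $-\mu\theta=\langle g\rangle$, and add and subtract $k^2\langle g_*\rangle$. This device is Baumgarte's stabilisation of constraints \cite{BA}. Here it cancels the largest part of $g_*''$. We find
\begin{gather*}
-\mu\theta_\tau=k^2\langle G\rangle+(\theta-1)\langle g_*^2\rangle+k^2\eps R,\\
k^2\eps R=(\mu\theta^2-k^2)\langle g_*\rangle+\theta\langle g_*\tilde g\rangle+\int\tilde gP_\tau .
\end{gather*}
Since $\langle g_*\rangle=-\mu\theta-\langle\tilde g\rangle$, Eq.(\ref{adm}) gives $|R|\le C'\delta(1+|\theta|+\|\dot w\|)$. By Eq.(\ref{rough}), $\int|R|^2ds\le C'\delta^{3/2}$. With $\tilde\mu=\mu\eps^3/k^2$ the equation reads
\[
\tilde\mu\dot\nu=-H\nu-\eps^{-1}\langle G\rangle-R,
\]
and $\re H\ge h_0$ by Eq.(\ref{mass}). Split $\nu=\nu_1+\nu_2$, where
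\[
\tilde\mu\dot\nu_1=-H\nu_1-\eps^{-1}\langle G\rangle,\qquad\nu_1(0)=0 .
\]
In the variation of constants formula the kernel is bounded by $\tilde\mu^{-1}e^{-h_0s/\tilde\mu}$. Using Eq.(\ref{Gest}) for $\nu_1$, and the inequalities of Young and Cauchy-Schwarz for $\nu_2$, we obtain
\begin{equation}\label{nu}
\begin{gathered}
|\nu_1|\le C\eps^{-5/2},\qquad\int|\nu_2|^2ds\le C'\delta,\\
\sqrt\mu\,|\nu(s)|\le\sqrt\delta\,e^{-h_0s/\tilde\mu}+C'\delta^{3/4}.
\end{gathered}
\end{equation}
This improves the third bound in (\ref{boot}). It also shows that $\theta_1=1+\eps^3\nu_1$ equals $1+O(\sqrt\eps)$. The other alternative in Eq.(\ref{Gest}) gives
\begin{equation}\label{nu1}
\tilde\mu\frac d{ds}|\nu_1|^2\le-h_0|\nu_1|^2+C(1+\Lambda^2\eps^{-2}Y^2).
\end{equation}

\emph{The fast component.} Since $P''+g_*P=\phi^{-1}(\phi^2w')'$, Eq.(\ref{scaled}) has the weak form
\begin{equation}\label{weak}
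(\dot w,v)=-\eps^{-1}\mathcal E(w,v)+\nu_1\eps^2(g_*w,v)+\eps^{-1}\theta_1(\tilde gy,v)+(\mathcal F,v),
\end{equation}
where
\[
\mathcal F=\eps^2\nu_2gw+\eps^{-1}\theta_1\tilde g\sum z_je_j+\eps^{-1}\mu\theta^2w,\qquad\int\|\mathcal F\|^2ds\le C'\delta .
\]
Take $v=\bar y$. By Eqs.(\ref{poinc}), (\ref{form}), (\ref{sel}) and (\ref{adm}), and because $\re\theta_1>0$,
\[
\frac12\frac d{ds}\|y\|^2\le-\Big(\frac3{4\eps}-C'\delta\Big)Y^2+C\big(1+\sqrt\eps|\nu_1|+\|\mathcal F\|\big)Y .
\]
Consequently
\[
\frac d{ds}\|y\|^2\le-\eps^{-1}Y^2+C\eps^2|\nu_1|^2+C\eps(1+\|\mathcal F\|^2).
\]
Now add $\eps^{3/2}$ times Eq.(\ref{nu1}). Since $\Lambda^2\sqrt\eps\to0$, the function $\mathcal L=\|y\|^2+\eps^{3/2}\tilde\mu|\nu_1|^2$ satisfies
\begin{equation}\label{lyap}
\dot{\mathcal L}\le-\frac{Y^2}{2\eps}-\frac{h_0}2\eps^{3/2}|\nu_1|^2+C\eps(1+\|\mathcal F\|^2),\qquad\mathcal L(0)\le2\eps .
\end{equation}
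By Eq.(\ref{poinc}) and $\tilde\mu\le\eps$, the two negative terms together are at most $-\mathcal L/(C\eps)$. This gives the first of the bounds
\begin{equation}\label{fast}
\|y(s)\|^2\le2\eps e^{-s/(C\eps)}+C\eps^2,\qquad\int Y^2ds\le C\eps^2,\qquad\int|\nu_1|^2ds\le C\Lambda^2 .
\end{equation}
The other two follow by integrating Eq.(\ref{lyap}) and then Eq.(\ref{nu1}). The second and fourth bounds in (\ref{boot}) are thereby improved.

\emph{The slow component.} Take $v=e_i$ in Eq.(\ref{weak}). In the equation so obtained, both $\dot z$ and $\nu_1bz$ are multiplied by the matrix $(e_i,e_j)$. Inverting it and using Eqs.(\ref{gram}), (\ref{form}) and (\ref{sel}), we find
\[
\dot z=Lz+\nu_1bz+r,\qquad|r|\le o(1)+C\big(Y+\sqrt\eps|\nu_1|(1+Y)+\|\mathcal F\|\big).
\]
By Eq.(\ref{fast}), $\int|r|\,ds=o(1)$.

Conservation of mass now allows us to eliminate $\nu_1$. By Eq.(\ref{mass}), $c\cdot z=1+o(1)$, so $\mathcal P(z)=z+o(1)$. Moreover $D\mathcal P(z)\,bz=0$, and where $c\cdot z=1$ the vector $D\mathcal P(z)Lz$ is exactly the right-hand side of Eq.(\ref{chain}). Hence $\mathcal P(z(s))$ satisfies Eq.(\ref{chain}) up to an error that is $o(1)$ in $L^1(0,s_1)$. By Gronwall's inequality, $z(s)$ stays within $o(1)$ of the solution of Eq.(\ref{chain}) that starts at $\zeta$. This improves the first bound in (\ref{boot}), and all estimates hold up to $T_0$.

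\subsection{Completion of the proof}

At time $T_0$ we have $\Gamma(y)=-\mu\theta-\sum z_j\Gamma(e_j)=O(\eps)$. By Eqs.(\ref{fast}), (\ref{rough}) and (\ref{nu}),
\[
\|y_0\|\le C\eps,\qquad\|y_0'\|\le C',\qquad\sqrt\mu\,|\nu|\le C'\delta^{3/4},
\]
so the norm (\ref{norm}) is $o(1)$. The coordinate $\zeta$ is within $o(1)$ of its value for the chain. Both statements are uniform in the complex initial data and in $\mu\le\delta^2$. By (P) we can fix $\eps$, and with it $f$, so that the time-$T_0$ map is a model for every such $\mu$.

Section 2.2 now gives the attracting torus, with
\[
T=T_0/(\eps\ell^2),\qquad\sigma_0=(B-A)\delta^2/(\ell K)^2 .
\]
For $\zeta\in\mathcal K$, $y_0=0$ and $\nu=0$, the function (\ref{inv}) is positive. The torus is the limit of forward images of such functions, so it consists of probability densities. On the core $|\langle g\rangle|=|\mu\theta|\le\mu+\sqrt{\mu\delta}$, which gives $|\overline f-\beta|=O(\sqrt\sigma)$. Finally, the coordinate $\xi$ is a smooth function of $\zeta\in\mathcal K$, and $\zeta$ is an affine function of the integrals $\int m\phi e_jP$. Neither function depends on $\sigma$, so $\xi$ is Lipschitz in $L^1$, uniformly in $\sigma$. This proves (c) and (d).

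\section{Conclusions}

We have determined for which Hawk-Dove Games convergence is guaranteed whatever the order of the strategies. These are exactly the games with $\beta=1/2$. In all others the stationary distribution is still unique, but a suitable order gives any finite number of stable cycles, or chaos with any number of expanding directions. The conjecture of \cite{RR} therefore cannot be saved by assuming weak mutation, an evolutionarily stable strategy or, by part (d), a smooth payoff function. Nor does a symmetric payoff function help, since Eq.(\ref{HD}) is also the equation for $M(x,x')=-(B-A)(f(x)-\beta)(f(x')-\beta)$.

The role of $1/2$ can be understood as follows. Mutation pushes the fraction of hawks towards $1/2$ and selection pushes it towards $\beta$. When these differ, a selection pressure of order $\sigma$ remains. It is as strong as mutation, however small $\sigma$ is. The order of the strategies determines how long the offspring of a favoured type take to reach other types, and such delays can destabilise the balance. Little of this is visible in the fraction of hawks, which tends to $\beta$ as $\sigma\to0$ while the distribution keeps moving.

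The attractors we have found are local. Our reorderings have very many pieces, and we have estimated neither their number nor $\sigma_0$. It would be interesting to know the least number of pieces that permits a cycle, and whether a nonlinear increasing $f$ can produce one.

\end{document}
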